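# The Exact Rank of Generalized Linear Programming Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Generalized Linear Programming Value Function* (GVF) of a matrix $A\in\mathbb R^{m\times n}$ sends an objective and a right-hand side to the optimal value of the resulting linear program. Anh-Nguyen, Huchette, and Tjandraatmadja proved that it is a maximum of finitely many inner products, each pairing a piecewise linear map of the objective with a convex piecewise linear map of the right-hand side. We replace the maximum by a single inner product and determine the smallest possible length of that product for every matrix. The answer is a sum of Crapo beta invariants of minors of $[A\ I]$, plus an explicit correction. For $m,n\ge3$, its largest value is exactly $\binom{m+n-2}{m-1}+\max\{m,n\}$. If the map of the objective must be nonnegative, the worst-case length rises to $2^{\Theta((m+n)^2)}$. Finally, we show that restoring the maximum cannot avoid exponential size when each term is convex in the right-hand side.

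## 1 Introduction

Decomposition methods for two-stage optimization solve many linear programs (LPs) that share one constraint matrix. A single function $h_A(\gamma,\beta)$, the GVF, records their optimal values for all objectives $\gamma$ and right-hand sides $\beta$. The GVF Representation Theorem of Anh-Nguyen, Huchette, and Tjandraatmadja [1, Theorem 2] separates the two arguments. It provides piecewise linear maps $F_1,\dots,F_P:\mathbb R^n\to\mathbb R^K$ and a convex piecewise linear map $G:\mathbb R^m\to\mathbb R^K$ such that

$$h_A(\gamma,\beta)=\max_{1\le p\le P}F_p(\gamma)^TG(\beta)\tag{1}$$

wherever $h_A$ is finite. This identity underlies their Dual-Stack Model, in which one neural network outputs the $F_p$ and another outputs $G$. The theorem asserts only that $P$ and $K$ are finite, which leaves two questions:

- How many coordinates are needed to represent the GVF without the maximum?
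- How do sign constraints and the maximum affect the size of a representation?

**Contributions.** We answer the first question exactly and give worst-case bounds for the second.

1. **A GVF Rank Theorem.** We prove (1) with $P=1$ and $K=\rho(A)$, an explicit combinatorial invariant. No representation with $P=1$ has smaller $K$, even if its factors are arbitrary functions.
2. **A sharp size bound.** We show that $\rho(A)\le\binom{m+n-2}{m-1}+\max\{m,n\}<2^{m+n}$, and that the first inequality is attained for all $m,n\ge3$. In comparison, the construction in [1] can use $2^{\Omega((m+n)^2)}$ coordinates.
3. **The cost of nonnegativity.** With $P=1$ and $F_1\ge0$, the worst-case optimal length is $2^{\Theta((m+n)^2)}$.
4. **A lower bound with the maximum.** For explicit matrices, every representation (1) whose terms are convex in $\beta$ has $\max\{P,K\}=2^{\Omega(m+n)}$.

## 2 Preliminaries

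For $A\in\mathbb R^{m\times n}$ with $m,n\ge1$, the GVF is

$$h_A(\gamma,\beta):=\min\{\gamma\cdot x\mid Ax\le\beta,\ x\ge0\}=\max\{\beta\cdot y\mid A^Ty\le\gamma,\ y\le0\}.\tag{2}$$

Its domain is $\mathcal C\times\mathcal B$, where $\mathcal B$ is the cone of $\beta$ for which the primal is feasible and $\mathcal C$ is the cone of $\gamma$ for which the dual is feasible. Piecewise linear functions are continuous and have finitely many affine pieces. The *rank* of a function of two arguments is the dimension of the span of the functions obtained by fixing one argument.

It is convenient to work in equality form. Let $X=(a_e)_{e\in E}$ be a finite list of vectors spanning a real vector space $V$, and put

$$v_X(c,b):=\min\Big\{c\cdot x\ \Big|\ \sum_{e}x_ea_e=b,\ x\ge0\Big\}.$$

This is finite when $b\in\mathcal B(X):=\operatorname{cone}(X)$ and $c$ lies in

$$\mathcal C(X):=\{c\mid c\cdot x\ge0\text{ for all }x\in\ker X\text{ with }x\ge0\}.$$

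For $X=[A\ I]$ we have $\mathcal B(X)=\mathcal B$ and $h_A(\gamma,\beta)=v_X((\gamma,0),\beta)$.

A *circuit vector* is a nonzero vector of $\ker X$ with minimal support, and that support is a *circuit*. A cost is *generic* if it is orthogonal to no circuit vector. For a basis $B\subseteq E$, let $x^B(b)$ be the basic solution and $\mathcal C_B$ the cone of costs with nonnegative reduced costs. We use the classical basis decomposition [19].

**Proposition 1.** *We have $\mathcal C(X)=\bigcup_B\mathcal C_B$, and $v_X(c,b)=c\cdot x^B(b)$ on $\mathcal C_B\times\operatorname{cone}(B)$. For generic $c\in\mathcal C(X)$, the cones $\operatorname{cone}(B)$ with $c\in\mathcal C_B$ cover $\mathcal B(X)$ and have disjoint interiors.*

Each $\mathcal C_B$ is a union of closed chambers of the *circuit arrangement*, which consists of the hyperplanes orthogonal to circuit vectors. Hence the decomposition for one generic cost remains valid on the closure of its chamber.

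A *loop* is a zero vector of $X$, and a *coloop* is an element that belongs to every basis. The deletion $X\setminus e$ omits $a_e$. The contraction $X/e$ is the image of $X\setminus e$ in $V/\mathbb Ra_e$. Crapo's *beta invariant* [8] is the coefficient of $x^1y^0$ in the Tutte polynomial $T_X(x,y)$. We write it as $\operatorname{cr}(X)$, since $\beta$ is in use. We need the following standard facts [7, 8].

- If $e$ is neither a loop nor a coloop, then $T_X=T_{X\setminus e}+T_{X/e}$, and so $\operatorname{cr}(X)=\operatorname{cr}(X\setminus e)+\operatorname{cr}(X/e)$. A coloop contributes a factor $x$ to $T_X$, a loop contributes a factor $y$, and $T_\emptyset=1$.
- If $|E|\ge2$, then $\operatorname{cr}(X)$ is also the coefficient of $x^0y^1$, and it vanishes when $X$ has a loop or a coloop.
- For $N>r\ge1$ vectors in general position in $\mathbb R^r$, we have $\operatorname{cr}(X)=\binom{N-2}{r-1}$.

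Unit vectors are denoted by $\delta_e$, and $[S]$ is the indicator function of a set $S$.

## 3 Related Work

### 3.1 Structure of value functions

The closest result is (1), whose proof in [1] adapts arguments of Blair and Jeroslow [5]. Tavaslıoğlu et al. [18] study and compute generalized value functions of mixed-integer programs. Michini and Wang [16] bound the number of critical regions when only the objective varies.

The dependence of optimal bases on the cost is described by the secondary fan [4] and by McMullen's theory of Minkowski summands [15]. The mere existence of a representation with $P=1$ follows quickly from this theory, as Appendix B.2 recalls. That argument can, however, produce far more coordinates than are needed. To our knowledge, the rank of the GVF has not been determined before.

### 3.2 Cones, splines, and matroids

De Loera et al. [10] determine the affine span of the incidence vectors of the triangulations of a point configuration. Brion and Vergne [6] study piecewise polynomial functions on cones through their Laplace transforms, and De Concini et al. [9] filter spaces of splines by subspaces. We use both of the latter ideas.

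The deletion–contraction bound inside our Lemma 9 is due to Holtz and Ron [13] and Ardila and Postnikov [2], who compute the Hilbert series of the internal zonotopal space. For totally unimodular lists, Lenz [14] characterizes that space through the continuity of derivatives of a box spline. The beta invariant also occurs as a sheaf homology dimension in work of Everitt and Turner [11]. Our main additional steps are to show that LP value functions attain the zonotopal bound (Lemma 10), and to account exactly for faces, unbounded feasible regions, and slack variables.

### 3.3 Lower bounds for convex networks

Hertrich and Stargalla [12] prove exponential size lower bounds for input-convex networks that compute certain individual support functions. Our bounds concern the number of outputs of the two stacks, and they hold however large the stacks themselves are.

## 4 An Optimal Representation for Generalized Linear Programming Value Functions

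In this section, we state the rank formula and then evaluate it for several classes of matrices.

### 4.1 A Characterization of the Rank

Call a linear subspace $U$ *positive* for $X$ if it is the cone generated by the vectors of $X$ that it contains. The zero subspace is positive. Every positive subspace lies in the lineality space of $\mathcal B(X)$, and hence in every nonempty face $\Phi$ of that cone.

Write $X_\Phi$ for the sublist of vectors lying in $\Phi$, regarded as a list in $\operatorname{span}\Phi$. Write $X_\Phi/U$ for the images modulo $U$ of the vectors of $X_\Phi$ outside $U$. Finally, call $e$ *essential* if $a_e\notin\operatorname{cone}(X\setminus e)$.

For $X=[A\ I]$, let $s(A)$ be the number of essential columns of the block $I$, and define

$$\rho(A):=\dim(\mathcal B\cap-\mathcal B)-s(A)+\sum_{\Phi}\sum_U\operatorname{cr}(X_\Phi/U).\tag{3}$$

Here $\Phi$ ranges over the nonempty faces of $\mathcal B$, including $\mathcal B$ itself, and $U$ ranges over the positive subspaces.

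**Theorem 2. (GVF Rank Theorem)** *Let $A\in\mathbb R^{m\times n}$ and $K=\rho(A)$. There are a piecewise linear map $F:\mathbb R^n\to\mathbb R^K$ and a convex, nonincreasing, piecewise linear map $G:\mathbb R^m\to\mathbb R^K$ such that*

$$h_A(\gamma,\beta)=F(\gamma)^TG(\beta)\qquad\forall\gamma\in\mathcal C,\ \beta\in\mathcal B.\tag{4}$$

*More precisely, there are $c_1,\dots,c_K\in\mathcal C$ and $b_1,\dots,b_K\in\mathcal B$ for which the matrix $H_{kj}=h_A(c_k,b_j)$ is invertible and*

$$h_A(\gamma,\beta)=\sum_{j,k=1}^Kh_A(\gamma,b_j)\,(H^{-1})_{jk}\,h_A(c_k,\beta).\tag{5}$$

*Conversely, if (4) holds for arbitrary maps $F$ and $G$ with values in $\mathbb R^{K'}$, then $K'\ge\rho(A)$.*

Appendix A contains the proof. By (5), the whole GVF can be recovered linearly from $\rho(A)$ slices with fixed objective and $\rho(A)$ slices with fixed right-hand side.

### 4.2 Generic and Worst-Case Matrices

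For many matrices, nearly all terms of (3) vanish.

**Corollary 3.** *Let $A\in\mathbb R^{m\times n}$.*

1. *If all entries of $A$ are positive, then $\rho(A)=\operatorname{cr}([A\ I])$.*
2. *If all square submatrices of $A$ are nonsingular, then $\rho(A)\ge\binom{m+n-2}{m-1}$.*
3. *For every $A$, we have $\rho(A)\le\binom{m+n-2}{m-1}+\max\{m,n\}$. For all $m,n\ge3$, some matrix attains this bound.*

Thus the optimal length is polynomial when either $m$ or $n$ is fixed. For almost every $n\times n$ matrix it is $\Theta(4^n/\sqrt n)$.

## 5 Size Bounds for the Dual-Stack Model

We next examine two features of the construction in [1]: its maps $F_p$ are nonnegative, and it takes a maximum. The proofs for this section and for Corollary 3 are in Appendix B.

### 5.1 Nonnegative Coefficients

The map $F$ in Theorem 2 may have negative entries. Nonnegativity is attractive because it makes $F(\gamma)^TG(\cdot)$ convex for every convex $G$. It is compatible with $P=1$, but at a much greater length.

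**Theorem 4.** *Every $A\in\mathbb R^{m\times n}$ has a representation (4) with $F\ge0$ piecewise linear, $G$ convex piecewise linear, and $K\le2^{n(m+n)}$. For $m=4\ell$ and $A=-[I\ \mathbf 1]\in\mathbb R^{m\times(m+1)}$, every representation (4) with $F\ge0$ and $G$ convex has $K\ge2^{\ell^2}$.*

### 5.2 The Outer Maximum

The maximum can help for particular matrices. Appendix C shows that the facility location subproblem with $d$ facilities has rank $2^d-1$, although it admits (1) with $P=d$ and $K=d+1$. In general, however, a maximum of convex terms still needs exponential size.

**Theorem 5.** *For every $k\ge1$ there is an integer matrix $A$ with $m=3k-1$ and $n=7k-3$ that has the following property. If (1) holds with $G$ piecewise linear, and $F_p(\gamma)^TG(\cdot)$ is convex for all $p$ and all $\gamma\in\mathcal C$, then $\max\{P,K\}\ge2^k$.*

The convexity hypothesis holds whenever $F_p\ge0$ and $G$ is convex.

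## 6 Conclusion

We have determined the shortest inner-product representation of the GVF for every constraint matrix, together with its worst-case length. Two directions remain open.

First, we do not know the optimal trade-off between $P$ and $K$ when $P>1$. In particular, Theorem 5 does not cover representations whose individual terms are nonconvex in $\beta$.

Second, all our bounds concern exact representation. It would be useful to know how much shorter a representation can be when it only has to approximate the GVF on a given distribution of inputs.

## A Complete Proof for the GVF Rank Theorem

Throughout, $X=(a_e)_{e\in E}$ spans $V$, with $N=|E|$ and $r=\dim V$. For $z\in V^*$, put $z_e=z(a_e)$ and $z_S=\prod_{e\in S}z_e$. For $w\in\mathbb R^E$, the notation $w_S$ likewise denotes a product.

Let $\mathcal V(X)$ be the span of the functions $v_X(c,\cdot)$ on $\mathcal B(X)$, for $c\in\mathcal C(X)$. It contains every linear function $y$, as the cost $c_e=y(a_e)$ shows. Let $\mathcal V_0(X)$ be the subspace of functions that vanish on all proper faces of $\mathcal B(X)$.

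We extend all these functions by zero to $V$. Elements of $\mathcal V_0(X)$ are then continuous on $V$. By Proposition 1, directional derivatives satisfy, almost everywhere,

$$\partial_af\in\operatorname{span}\{[\operatorname{cone}(B)]\mid B\text{ a basis}\}\qquad\text{for }f\in\mathcal V(X),\ a\in V.\tag{6}$$

Lemmas 6 and 7 reduce the theorem to computing $\dim\mathcal V_0(X)$. Lemmas 8–10 count the elements of this space modulo cones that contain lines. Lemmas 11 and 12 restore the contribution of those cones.

### A.1 Lemma 6

The first lemma measures the effect of fixing the slack costs at zero.

**Lemma 6.** *Let $J\subseteq E$ index linearly independent vectors. Let $\mathcal V^J$ be the span of the functions $v_X(c,\cdot)$ with $c\in\mathcal C(X)$ vanishing on $J$. The codimension of $\mathcal V^J$ in $\mathcal V(X)$ is the number of essential elements of $J$.*

*Proof.* Choose functionals $y_j$, $j\in J$, dual to the vectors $a_j$, $j\in J$. Given $c\in\mathcal C(X)$, put $c'_e=c_e-\sum_{j\in J}c_jy_j(a_e)$. Then $c'\in\mathcal C(X)$ vanishes on $J$, and

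$$v_X(c,\cdot)=v_X(c',\cdot)+\sum_{j\in J}c_jy_j.$$

Thus the $y_j$ span $\mathcal V(X)/\mathcal V^J$. If $j$ is not essential, then $v_X(\delta_j,\cdot)=0$, and the displayed identity gives $y_j\in\mathcal V^J$.

If $j$ is essential, every feasible $x$ for the right-hand side $a_j$ has $x_j\ge1$. Hence $x-\delta_j$ is a nonnegative kernel vector, and $v_X(c,a_j)=c_j$. All elements of $\mathcal V^J$ therefore vanish at $a_j$. Evaluation at these points shows that the $y_j$ with $j$ essential are independent modulo $\mathcal V^J$. □

### A.2 Lemma 7

Next, lexicographic optimization lets us treat the faces of $\mathcal B(X)$ one at a time.

**Lemma 7.** *We have $\dim\mathcal V(X)=\sum_\Phi\dim\mathcal V_0(X_\Phi)$, where $\Phi$ ranges over the nonempty faces of $\mathcal B(X)$.*

*Proof.* Fix $\Phi$, and let $E_\Phi$ index $X_\Phi$. Every feasible solution for a right-hand side in $\Phi$ is supported on $E_\Phi$. So restriction to $\Phi$ maps $\mathcal V(X)$ into $\mathcal V(X_\Phi)$.

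Choose a cost $d$ that is zero on $E_\Phi$ and positive elsewhere, with $d\cdot g\ne0$ for every circuit vector $g$ not supported in $E_\Phi$. For $b\in\mathcal B(X)$, the feasible polyhedron is pointed, and its bounded and unbounded edges are parallel to circuit vectors. The edge directions of its $d$-optimal face are therefore supported in $E_\Phi$. Hence all $d$-optimal solutions $x$ agree outside $E_\Phi$, and

$$\pi(b):=\sum_{e\in E_\Phi}x_ea_e\in\Phi$$

is well defined. The restrictions of these solutions to $E_\Phi$ are exactly the feasible solutions for $X_\Phi$ with right-hand side $\pi(b)$. The map $\pi$ is the identity on $\Phi$, and it sends each face $\Phi'$ into $\Phi\cap\Phi'$.

**Claim:** *If $f\in\mathcal V(X_\Phi)$, then $f\circ\pi\in\mathcal V(X)$.* Extend $c\in\mathcal C(X_\Phi)$ by zero. Choose $\epsilon>0$ such that $\epsilon|c\cdot g|<|d\cdot g|$ for all circuit vectors with $d\cdot g\ne0$. Take a vertex that minimizes $c$ over the $d$-optimal face. No edge leaving it decreases $d+\epsilon c$, so it is optimal for that cost. Thus $d+\epsilon c\in\mathcal C(X)$, and for all $b\in\mathcal B(X)$,

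$$v_X(d+\epsilon c,b)-v_X(d,b)=\epsilon\,v_{X_\Phi}(c,\pi(b)).$$

The claim follows by linearity.

In particular, each $f\in\mathcal V_0(X_\Phi)$ has an extension $f\circ\pi\in\mathcal V(X)$ that vanishes on every face not containing $\Phi$. Order the faces $\Phi_1,\Phi_2,\dots$ by nondecreasing dimension. Let $\mathcal F_j$ consist of the elements of $\mathcal V(X)$ that vanish on $\Phi_1,\dots,\Phi_{j-1}$. Restriction maps $\mathcal F_j$ onto $\mathcal V_0(X_{\Phi_j})$ with kernel $\mathcal F_{j+1}$. Summing dimensions proves the lemma. □

### A.3 Lemma 8

Let $W\ne\{0\}$ be a real vector space with a fixed volume form. Let $\mathcal I(W)$ be the span of the indicator functions of polyhedral cones in $W$, modulo equality almost everywhere.

We use the exponential valuation of Lawrence and of Khovanskii and Pukhlikov [3, Chapter 8], which vanishes on lower-dimensional cones. It gives a linear map $\mathcal L$ from $\mathcal I(W)$ to the rational functions on $W^*$ with the following two properties. If $C$ contains a line, then $\mathcal L[C]=0$. If $u_1,\dots,u_k$ is a basis of $W$, then

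$$\mathcal L[\operatorname{cone}(u_1,\dots,u_k)](z)=\frac{|\det(u_1,\dots,u_k)|}{z(u_1)\cdots z(u_k)}.\tag{7}$$

Consequently, $\mathcal L$ annihilates every element that is invariant under translation along a line $\mathbb Ru$. Indeed, as $t\to\infty$, the value $[C](b+tu)$ tends to $[C+\mathbb Ru](b)$ if $u\in C$, and to zero otherwise. So an invariant element is a combination of cones containing lines.

The next lemma encodes all derivatives of a continuous function in one rational function.

**Lemma 8.** *Let $f:W\to\mathbb R$ be continuous, positively homogeneous, and piecewise linear. There is a unique rational function $q_f$, the* symbol *of $f$, such that*

$$\mathcal L(\partial_af)(z)=z(a)\,q_f(z)\qquad\forall a\in W.$$

*Proof.* Take a complete simplicial fan such that $f$ is a linear function $\ell_\sigma$ on each maximal cone $\sigma$, and fix generators of its rays. For a facet $\tau$ of $\sigma$, let $\nu_{\sigma,\tau}$ be the functional $\pm\det(\tau,\cdot)$, signed to be positive inside $\sigma$. Expanding $a'$ in the generators of $\sigma$ by Cramer's rule gives

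$$z(a')\,\mathcal L[\sigma](z)=\sum_{\tau\subset\sigma}\frac{\nu_{\sigma,\tau}(a')}{\prod_{u\in\tau}z(u)},$$

where each product runs over the generators of $\tau$.

Each $\tau$ belongs to two maximal cones $\sigma,\sigma'$, and $\nu_\tau:=\nu_{\sigma,\tau}=-\nu_{\sigma',\tau}$. By continuity, $\ell_\sigma-\ell_{\sigma'}=\lambda_\tau\nu_\tau$ for some scalar $\lambda_\tau$. Hence

$$z(a')\,\mathcal L(\partial_af)(z)=\sum_\tau\frac{\lambda_\tau\,\nu_\tau(a)\,\nu_\tau(a')}{\prod_{u\in\tau}z(u)}.$$

The right side is symmetric in $a$ and $a'$. Therefore $\mathcal L(\partial_af)(z)/z(a)$ does not depend on $a\ne0$. □

### A.4 Lemma 9

Let $\mathcal S(X)$ be the span of the fractions $1/z_B$ over all bases $B$, and put

$$\mathcal Q(X):=\{q\mid z(a)\,q(z)\in\mathcal S(X)\text{ for all }a\in V\}.$$

By (6) and (7), this space contains the symbols of all elements of $\mathcal V_0(X)$. We bound it by embedding it in one graded piece of the internal zonotopal space of [2, 13].

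**Lemma 9.** *If $X$ has no loops and $r\ge1$, then $\dim\mathcal Q(X)\le\operatorname{cr}(X)$.*

*Proof.* For $r=1$ both sides equal $1$, so let $r\ge2$. Given $q\in\mathcal Q(X)$, put $p=z_Eq$. For every $a$, the product $z(a)p$ is a combination of the polynomials $z_{E\setminus B}$. Two independent linear forms are coprime, so $p$ is itself a polynomial. It is homogeneous of degree $N-r-1$.

For $0\ne\eta\in V^*$, let $\kappa_X(\eta)=|\{e\mid\eta(a_e)\ne0\}|$. Let $\deg_\eta p$ be the degree in $t$ of $p(z+t\eta)$, with $\deg_\eta0=-\infty$. Every basis contains a vector on which $\eta$ is nonzero, so $\deg_\eta z_{E\setminus B}\le\kappa_X(\eta)-1$. Choosing $a$ with $\eta(a)\ne0$ yields

$$\deg_\eta p\le\kappa_X(\eta)-2\qquad\forall\eta\ne0.\tag{8}$$

For any spanning list $X$, with loops allowed, let $\mathcal P(X)$ be the graded space of polynomials satisfying (8). We show by induction on $N$ that, coefficientwise,

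$$\sum_j\dim\mathcal P(X)_j\,t^j\le t^{N-r}\,T_X(0,1/t).\tag{9}$$

If $r=0$, both sides are $1$. If $X$ has a coloop, some $\eta$ has $\kappa_X(\eta)=1$, and both sides are $0$.

Otherwise, choose $e$ that is neither a loop nor a coloop. Restriction to the hyperplane $z_e=0$ maps $\mathcal P(X)$ into $\mathcal P(X/e)$. An element of the kernel has the form $z_ep'$. Since $\deg_\eta z_e=\kappa_X(\eta)-\kappa_{X\setminus e}(\eta)$, we have $p'\in\mathcal P(X\setminus e)$. Thus

$$\dim\mathcal P(X)_j\le\dim\mathcal P(X\setminus e)_{j-1}+\dim\mathcal P(X/e)_j,$$

and the Tutte recurrence proves (9). For our original list $N\ge2$, so the coefficient of $t^{N-r-1}$ on the right of (9) is $\operatorname{cr}(X)$. □

### A.5 Lemma 10

To prove the matching lower bound, we apply $\mathcal L$ in the cost variable as well.

**Lemma 10.** *If $X$ has no loops and $r\ge1$, then $\dim\{q_f\mid f\in\mathcal V_0(X)\}\ge\operatorname{cr}(X)$.*

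*Proof.* If $N=1$, the function $v_X(1,\cdot)$ lies in $\mathcal V_0(X)$ and has a nonzero symbol. So let $N\ge2$. We may assume that $X$ has no coloops, since otherwise $\operatorname{cr}(X)=0$. Then no coordinate vanishes identically on $L:=\ker X$.

Restricting costs to $L$ turns the circuit arrangement into an arrangement in $L^*$. For $w\in L$, the value $c\cdot w$ is the combination of the coordinates $w_e$, $e\notin B$, whose coefficients are the reduced costs. So $\mathcal C_B$ is the preimage of the simplicial cone in $L^*$ generated by these coordinate functionals. Identifying the two cones, (7) gives

$$\mathcal L[\mathcal C_B](w)=\frac{\omega_B}{w_{E\setminus B}},\qquad\omega_B>0.\tag{10}$$

Fix $i\in E$. For generic $c\in\mathcal C(X)$ and sufficiently small $\epsilon>0$, put

$$\phi_c:=\frac{v_X(c+\epsilon\delta_i,\cdot)-v_X(c,\cdot)}{\epsilon}\in\mathcal V(X).$$

By Proposition 1, $\phi_c(b)=x_i^B(b)$ whenever $c\in\mathcal C_B$ and $b\in\operatorname{cone}(B)$. For generic $c\notin\mathcal C(X)$, put $\phi_c=0$. In either case, $\phi_c$ depends only on the chamber $\Gamma\subset L^*$ of $c$, and we denote it by $\phi_\Gamma$. For $w\in L$ with $w_E\ne0$ and outside the poles of all $\mathcal L[\Gamma]$, define

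$$f_w:=\sum_\Gamma\mathcal L[\Gamma](w)\,\phi_\Gamma\in\mathcal V(X).$$

**Claim 1:** *We have $f_w\in\mathcal V_0(X)$.* Let $b$ lie in a proper face $\Phi$, and choose $j$ with $a_j\notin\Phi$. All feasible solutions for the right-hand sides $b$ and $0$ have $x_j=0$. Thus neither $v_X(c,b)$ nor membership of $c$ in $\mathcal C(X)$ depends on $c_j$. The function $c\mapsto\phi_c(b)$ is therefore invariant along the image of $\delta_j$ in $L^*$, which is nonzero. Its transform is $w\mapsto f_w(b)$, so $f_w(b)=0$. This proves the claim.

Now $x_i^B(a_i)$ equals $1$ if $i\in B$ and $0$ otherwise. Hence, almost everywhere,

$$\partial_{a_i}\phi_c=\sum_{B\ni i}[\mathcal C_B](c)\,[\operatorname{cone}(B)].$$

Applying (10), (7), and Lemma 8, we obtain

$$z_E\,w_E\,z_i\,q_{f_w}(z)=\Theta_X(z,w):=\sum_{B\ni i}\theta_B\,z_{E\setminus B}\,w_B,\tag{11}$$

where every $\theta_B$ is nonzero. The rank of a polynomial on $V^*\times L$ is unchanged when its arguments are restricted to dense subsets. It is also unchanged by nonzero rescaling of rows and columns. So the symbols $q_{f_w}$ span a space of dimension $\operatorname{rank}\Theta_X$, and it remains to prove the following.

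**Claim 2:** *For any spanning list with $N\ge2$, any $i\in E$, and any nonzero weights $\theta_B$, the function $\Theta_X$ on $V^*\times\ker X$ has rank at least $\operatorname{cr}(X)$.* We use induction on $N$. We may assume that $X$ has no loops or coloops, so that no $z_e$ or $w_e$ is identically zero. If $E=\{i,e\}$, then $\Theta_X$ is a nonzero multiple of $z_ew_i$, and $\operatorname{cr}(X)=1$.

For $N\ge3$, choose $e\ne i$. Setting $z_e=0$ leaves only the bases containing $e$, and setting $w_e=0$ leaves only those avoiding $e$. Moreover, forgetting the coordinate $w_e$ identifies $\ker X$ with $\ker(X/e)$. With inherited weights, the matrix of $\Theta_X$ therefore has the block form

$$\begin{array}{c|cc}&w_e\ne0&w_e=0\\\hline z_e=0&w_e\,\Theta_{X/e}&0\\ z_e\ne0&*&z_e\,\Theta_{X\setminus e}\end{array}$$

The conditions $w_e\ne0$ and $z_e\ne0$ define dense sets. Hence

$$\operatorname{rank}\Theta_X\ge\operatorname{rank}\Theta_{X/e}+\operatorname{rank}\Theta_{X\setminus e}\ge\operatorname{cr}(X/e)+\operatorname{cr}(X\setminus e)=\operatorname{cr}(X).\qquad\square$$

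### A.6 Lemma 11

The map $\mathcal L$ does not detect cones with lines. We now show that only positive subspaces are needed as lineality spaces.

Identify $E$ with $\{1,\dots,N\}$. A basis is an *nbc basis* if it contains no set $Z\setminus\{\min Z\}$ with $Z$ a circuit. For a list without loops, the fractions $1/z_B$ indexed by nbc bases are linearly independent [6; 17, Chapter 3].

For a positive subspace $U$, let $X/U$ be the list of nonzero images of the vectors of $X$ in $V/U$. Put

$$\mathcal N_U:=\operatorname{span}\{[U+\operatorname{cone}(B)]\mid B\text{ an nbc basis of }X/U\}.$$

For $U\ne V$, the transform $\mathcal L_{V/U}$ on the quotient maps $\mathcal N_U$ injectively into $\mathcal S(X/U)$. If $V$ is positive, then $\mathcal N_V$ consists of the constants.

**Lemma 11.** *For every basis $B$ of $X$, we have $[\operatorname{cone}(B)]\in\sum_U\mathcal N_U$ almost everywhere, where $U$ ranges over the positive subspaces.*

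*Proof.* Discard the loops. We use induction first on $r$ and then on the sum of the elements of $B$. There is nothing to prove for an nbc basis.

Otherwise, $B\supseteq Z\setminus\{j\}$ for a circuit $Z$ with $j=\min Z$. Put $Y=B\cup\{j\}$, and let $g$ be a circuit vector supported on $Z$ with $g_j>0$. For $b\in\operatorname{cone}(Y)$, the feasible solutions supported on $Y$ form an interval parallel to $g$. Its endpoint in direction $-g$ is the only such solution having $x_e=0$ for some $e$ with $g_e>0$. For almost every $b$, this $e$ is unique. Thus

$$[\operatorname{cone}(Y)]=\sum_{e:\,g_e>0}[\operatorname{cone}(Y\setminus\{e\})].\tag{12}$$

The term $e=j$ is $[\operatorname{cone}(B)]$. All bases $Y\setminus\{e\}$ with $e\in Z\setminus\{j\}$ are covered by induction. So it suffices to treat $[\operatorname{cone}(Y)]$.

If $g$ has a negative entry, apply (12) with $-g$ in place of $g$. If not, $U=\operatorname{cone}(Z)$ is a nonzero positive subspace, and $\operatorname{cone}(Y)=U+\operatorname{cone}(Y\setminus Z)$. Here $Y\setminus Z$ is a basis of $X/U$. Preimages of positive subspaces for $X/U$ are positive for $X$, so the induction hypothesis for $X/U$ finishes the proof. □

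### A.7 Lemma 12

We now combine the upper and lower bounds over all positive subspaces.

**Lemma 12.** *With $U$ ranging over the positive subspaces,*

$$\dim\mathcal V_0(X)=\sum_U\operatorname{cr}(X/U)+\begin{cases}r&\text{if }\mathcal B(X)=V,\\0&\text{otherwise.}\end{cases}$$

*Proof.* The case $r=0$ is immediate. Otherwise, let $\mathcal A$ be the arrangement of hyperplanes spanned by vectors of $X$. The functions in (6) and in the spaces $\mathcal N_U$ are constant on its chambers.

For each positive $U\ne V$, choose $u\in U$ that lies only on those hyperplanes of $\mathcal A$ that contain $U$. If $g$ is constant on the chambers of $\mathcal A$, put $g^u(b)=\lim_{\epsilon\downarrow0}g(u+\epsilon b)$. This function is constant on the chambers of the subarrangement of hyperplanes containing $U$, so it descends to $V/U$. Define $\Lambda_Ug:=\mathcal L_{V/U}(g^u)$. This linear map has two properties.

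- If $g$ is invariant along $U$, then $g^u=g$, and so $\Lambda_Ug=\mathcal L_{V/U}(g)$.
- If $g$ is invariant along a subspace $U'\not\subseteq U$, then so is $g^u$, and hence $\Lambda_Ug=0$.

For $f\in\mathcal V_0(X)$, consider the tangent function

$$f^u(b)=\lim_{\epsilon\downarrow0}\frac{f(u+\epsilon b)-f(u)}{\epsilon}.$$

It is continuous, is linear on the chambers of the same subarrangement, and satisfies $\partial_af^u=(\partial_af)^u$. Its gradients on adjacent chambers agree on the separating hyperplane, which contains $U$. Thus $f^u$ is a linear function plus a continuous piecewise linear function on $V/U$. Since $\mathcal L_{V/U}$ annihilates constants, Lemma 8 gives a rational function $\sigma_U(f)$ on $(V/U)^*$, linear in $f$, with

$$\Lambda_U(\partial_af)(z)=z(a)\,\sigma_U(f)(z)\qquad\forall a\in V.\tag{13}$$

List the positive subspaces other than $V$ as $U_1,\dots,U_t$, by nondecreasing dimension. Let $\mathcal W_j\subseteq\mathcal V_0(X)$ be the common kernel of $\sigma_{U_1},\dots,\sigma_{U_{j-1}}$.

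**Claim 1:** *We have $\dim\sigma_{U_j}(\mathcal W_j)\le\operatorname{cr}(X/U_j)$.* Let $f\in\mathcal W_j$ and $a\in V$. By (6) and Lemma 11, write $\partial_af=\sum_Ug_U$ with $g_U\in\mathcal N_U$. Suppose that $g_{U_1}=\dots=g_{U_{l-1}}=0$. No remaining subspace other than $U_l$ is contained in $U_l$, so (13) becomes

$$z(a)\,\sigma_{U_l}(f)=\mathcal L_{V/U_l}(g_{U_l}).$$

For $l<j$ the left side is zero, and injectivity gives $g_{U_l}=0$. By induction, the displayed identity holds for $l=j$. As $a$ was arbitrary, $\sigma_{U_j}(f)\in\mathcal Q(X/U_j)$, and Lemma 9 applies.

**Claim 2:** *We have $\dim\sigma_{U_j}(\mathcal W_j)\ge\operatorname{cr}(X/U_j)$.* Because $U_j$ is positive, $\mathcal B(X)$ is the preimage of $\mathcal B(X/U_j)$. For the same reason, $v_{X/U_j}(c,b+U_j)=v_X(c,b)$ when $c$ is extended by zero on the vectors in $U_j$. So each $\bar f\in\mathcal V_0(X/U_j)$ pulls back to some $f\in\mathcal V_0(X)$. The derivatives of $f$ are invariant along $U_j$. The two properties above give $f\in\mathcal W_j$ and $\sigma_{U_j}(f)=q_{\bar f}$, and Lemma 10 applies.

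It follows that $\dim\mathcal W_j-\dim\mathcal W_{j+1}=\operatorname{cr}(X/U_j)$. Finally, let $f\in\mathcal W_{t+1}$. The induction in Claim 1 shows that every $\partial_af$ is constant, and is zero unless $V$ is positive. Hence $\mathcal W_{t+1}=0$ if $\mathcal B(X)\ne V$. If $\mathcal B(X)=V$, then $\mathcal W_{t+1}$ is exactly the $r$-dimensional space of linear functions, and the additional term $\operatorname{cr}(X/V)$ is zero. Summing dimensions proves the lemma. □

### A.8 Theorem 2

*Proof.* Every list $X_\Phi$ has the same positive subspaces as $X$. The only face of $\mathcal B(X)$ that is a linear space is its lineality space. Lemmas 7 and 12 therefore give

$$\dim\mathcal V(X)=\dim\big(\mathcal B(X)\cap-\mathcal B(X)\big)+\sum_\Phi\sum_U\operatorname{cr}(X_\Phi/U).\tag{14}$$

Take $X=[A\ I]$ and apply Lemma 6 to the slack columns. We conclude that the functions $h_A(\gamma,\cdot)$, $\gamma\in\mathcal C$, span a space of dimension $\rho(A)$. In any factorization (4), this space lies in the span of the coordinates of $G$ restricted to $\mathcal B$. This proves the lower bound.

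For the construction, choose a basis $h_A(c_1,\cdot),\dots,h_A(c_K,\cdot)$ of this space. Linear independence provides points $b_1,\dots,b_K$ for which $H$ is invertible. Expanding $h_A(\gamma,\cdot)$ in the basis and evaluating at the $b_j$ gives (5).

Let $G_k(\beta)$ be the maximum of $\beta\cdot y$ over the vertices of $\{y\le0\mid A^Ty\le c_k\}$. This function is convex, nonincreasing, and piecewise linear on $\mathbb R^m$, and it equals $h_A(c_k,\cdot)$ on $\mathcal B$. Similarly, let $f_j(\gamma)$ be the minimum of $\gamma\cdot x$ over the vertices of $\{x\ge0\mid Ax\le b_j\}$. It is piecewise linear on $\mathbb R^n$ and equals $h_A(\cdot,b_j)$ on $\mathcal C$. Setting $F_k=\sum_jf_j\,(H^{-1})_{jk}$ gives (4). □

## B Complete Proofs of the Size Bounds

### B.1 Proof of Corollary 3

*Proof.* Let $X=[A\ I]$.

1. The cone $\mathcal B$ is the nonnegative orthant, so $\{0\}$ is the only positive subspace. The proper faces contain only slack columns. For $m\ge2$, the only proper faces that contribute to (3) are the $m$ rays, which cancel $s(A)=m$. For $m=1$, no proper face contributes and $s(A)=0$.

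2. Any $m$ columns of $X$ are independent, so $\operatorname{cr}(X)=\binom{m+n-2}{m-1}$. A nonzero positive subspace contains a circuit and hence equals $\mathbb R^m$. The lineality space is positive, so either $\mathcal B=\mathbb R^m$ or $\mathcal B$ is pointed. In the first case, (3) gives
$$\rho(A)=\operatorname{cr}(X)+m-s(A).\tag{15}$$
In the second case, part 1 covers $m=1$. For $m\ge2$, each proper face contains an independent list, so among proper faces only the rays contribute. The rays correspond to the essential columns of $X$, and therefore
$$\rho(A)=\operatorname{cr}(X)+|\{\text{columns of }A\text{ that are essential in }X\}|.\tag{16}$$
In all cases, $0\le\rho(A)-\operatorname{cr}(X)\le\max\{m,n\}$.

3. For arbitrary $A$, take the invertible matrix $H$ of Theorem 2. The GVF is continuous by Proposition 1, and $\mathcal B$ and $\mathcal C$ are full-dimensional. We may therefore perturb the $c_k$ and $b_j$, keeping $H$ invertible, so that every pair has an optimal basis with positive basic variables and positive nonbasic reduced costs. These bases remain optimal under small perturbations of $A$, and $H$ then varies continuously. So $\rho(A)\le\rho(A')$ for all $A'$ near $A$. Choosing $A'$ as in part 2 proves the upper bound.

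   For sharpness, (2) gives $h_A(\gamma,\beta)=-h_{-A^T}(\beta,\gamma)$, so $\rho(A)=\rho(-A^T)$. We may thus assume $n\ge m\ge3$. Take $m+n$ vectors $(1,t_e,\dots,t_e^{m-1})$ with distinct $t_e$, and change coordinates so that the last $m$ form $I$. These vectors are in general position and generate a pointed cone. The functional corresponding to the polynomial $(t-t_e)^2$ shows that each vector is essential. Now (16) gives $\rho(A)=\binom{m+n-2}{m-1}+n$. □

### B.2 Proof of Theorem 4

*Proof.* For the upper bound, consider the hyperplanes $\{\gamma\mid(\gamma,0)\cdot g=0\}$, where $g$ is a circuit vector of $[A\ I]$. There are at most $2^{m+n}$ of them, and they include the coordinate hyperplanes. Their fan is therefore pointed and has at most $2\cdot2^{(m+n)(n-1)}\le2^{n(m+n)}$ rays. By Proposition 1, $\mathcal C$ is a union of closed chambers of this fan, on each of which $h_A(\cdot,\beta)$ is linear for every $\beta\in\mathcal B$.

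Triangulate the fan without adding rays, and choose ray generators $c_k$. Let $F_k\ge0$ be linear on each cone, equal to $1$ at $c_k$, and equal to $0$ at the other generators. Then

$$h_A(\gamma,\beta)=\sum_{k:\,c_k\in\mathcal C}F_k(\gamma)\,h_A(c_k,\beta)\qquad\text{on }\mathcal C\times\mathcal B.$$

Extend the functions $h_A(c_k,\cdot)$ as in Section A.8.

For the lower bound, let $A=-[I\ \mathbf 1]$, so that $\mathcal B=\mathbb R^m$. Denote the last objective coefficient by $\gamma_0$ and set it to $2^\ell$. Let $\gamma_1,\dots,\gamma_{3\ell}$ consist of three copies of each of $1,2,\dots,2^{\ell-1}$. Choose the remaining $\ell$ coefficients freely in $\{1,\dots,2^\ell\}$. This gives $2^{\ell^2}$ objectives. By (2), $\psi_\gamma(\beta):=h_A(\gamma,-\beta)$ is the support function of

$$D_\gamma=\Big\{y\ \Big|\ 0\le y_i\le\gamma_i,\ \sum_iy_i\le\gamma_0\Big\}.$$

Let $g_k$ be obtained from $\beta\mapsto G_k(-\beta)$ by subtracting the affine function that makes it vanish at $0$ and at all $-\delta_i$. Since $\psi_\gamma$ also vanishes at these points, $\psi_\gamma=\sum_kF_k(\gamma)g_k$. Choose $k$ with $F_k(\gamma)>0$ and $g:=g_k\not\equiv0$. We show that $g$ is a multiple of $\psi_\gamma$.

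If a sum of convex functions is affine on a convex set, then so is each summand. Hence $g$ is linear on each normal cone of $D_\gamma$. Suppose that $\sum_{i\in S}\gamma_i=\gamma_0$. The normal cone at the vertex $\sum_{i\in S}\gamma_i\delta_i$ contains $\mathbf 1$, the vectors $\delta_i$ for $i\in S$, and the vectors $-\delta_i$ for $i\notin S$. Therefore

$$g(\mathbf 1)=\sum_{i\in S}g(\delta_i).\tag{17}$$

For $0\le j<\ell$, apply (17) to two copies of $2^j$ together with one copy of each of $2^{j+1},\dots,2^{\ell-1}$. Varying the pair shows that $g(\delta_i)$ is the same for the three copies of $2^j$. Descending induction on $j$ then gives $g(\delta_i)=\lambda\gamma_i$ for $i\le3\ell$, where $\lambda=g(\mathbf 1)/\gamma_0$. For $i>3\ell$, the binary expansion of $\gamma_0-\gamma_i$ and (17) give the same identity.

Thus $g$ and $\lambda\psi_\gamma$ agree at $\mathbf 1$ and at all $\pm\delta_i$. Every normal cone is generated by some of these vectors, so $g=\lambda\psi_\gamma$, and $\lambda\ne0$. In particular, $g_k$ determines $\gamma$ through $\gamma_i=2^\ell g_k(\delta_i)/g_k(\mathbf 1)$. Distinct objectives therefore require distinct indices $k$, and $K\ge2^{\ell^2}$. □

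The map $G$ constructed in [1, Appendix A] has a coordinate $h_A(c_k,\cdot)$ for every ray in $\mathcal C$ of the fan used above. For $A=-[I\ \mathbf 1]$ it thus has at least $2^{\ell^2}$ coordinates, which justifies the comparison in Section 1.

### B.3 Proof of Theorem 5

*Proof.* Write the dual variable as $y=(u,v)\in\mathbb R^k\times\mathbb R^{2k-1}$. For $1\le j\le2k-1$, put $\mu_j=(1,j,\dots,j^{k-1})$. Let the $7k-3$ coordinates of $A^Ty$ be

$$-u_i\quad(1\le i\le k),\qquad v_j-\mu_j\cdot u,\quad\mu_j\cdot u-v_j,\quad-v_j\quad(1\le j\le2k-1).$$

For $J\subseteq\{1,\dots,2k-1\}$, define an objective $\gamma^J$ as follows. Its first $k$ entries are $1$. The three entries belonging to $j$ are $(0,0,M)$ if $j\in J$ and $(M,M,0)$ otherwise, where $M$ is sufficiently large. Together with $y\le0$, these give the dual feasible region

$$D_J=\{(u,v)\mid u\in[-1,0]^k,\ v_j=\mu_j\cdot u\ (j\in J),\ v_j=0\ (j\notin J)\}.$$

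This is a polytope with $2^k$ vertices. In particular, $\mathcal B=\mathbb R^m$.

Let $W_J=\operatorname{span}D_J$. A nonzero $(u,v)\in W_J$ has $u\ne0$, so $\mu_j\cdot u=0$ for at most $k-1$ indices $j$. For every other index, $(u,v)$ determines whether $j\in J$. Hence each nonzero vector lies in at most $2^{k-1}$ of the $2^{2k-1}$ spaces $W_J$.

Suppose that $P<2^k$. The support function $h_A(\gamma^J,\cdot)$ of $D_J$ has $2^k$ distinct linear pieces, so some term $f_J=F_p(\gamma^J)^TG$ is not affine. By convexity, each affine piece of $f_J$ is a global minorant of that support function. Its gradient therefore lies in $D_J$.

Call an $(m-1)$-dimensional polyhedron along which two distinct pieces of $f_J$ meet a *crease*. The function $f_J$ has at least one crease. The normal of each crease is parallel to a difference of gradients, so it lies in $W_J$.

Choose a set $J_1$ and a crease of $f_{J_1}$ with normal $\nu_1$. Discard all $J$ with $\nu_1\in W_J$, and repeat with the remaining sets. Each step discards at most $2^{k-1}$ sets, so we select at least $2^k$ functions $f_{J_1},f_{J_2},\dots$.

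No function selected after $f_{J_l}$ has a crease with normal $\nu_l$. At a generic point of the chosen crease of $f_{J_l}$, all later functions are therefore differentiable, while $f_{J_l}$ is not. So no selected function is a combination of later ones, and the selected functions are linearly independent. They all lie in the span of the coordinates of $G$, which gives $K\ge2^k$. □

## C Uncapacitated Facility Location

We illustrate the rank formula on the customer subproblem behind the main experiments of [1]. With $d\ge2$ facilities and demand $\beta_0$, it is

$$h(\gamma,\beta)=\min\Big\{\gamma\cdot x\ \Big|\ \sum_{i=1}^dx_i=\beta_0,\ 0\le x_i\le\beta_i\Big\}.$$

In equality form, $X$ consists of the vectors $\delta_0+\delta_i$ and the slack columns $\delta_i$, for $1\le i\le d$. They generate the pointed cone over the product of a segment and a $(d-1)$-simplex.

Each of the $2d$ rays contributes $1$ to (14). Each set $Y$ of at least two facilities gives a face whose matroid is that of the complete bipartite graph $K_{2,|Y|}$. Its beta invariant is $1$: deleting an edge at a vertex of degree two creates a coloop, and contracting one edge at each facility leaves $|Y|$ parallel edges. All other faces contain independent lists of size different from one, and they contribute $0$.

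The $d$ slack columns are essential. By (14) and Lemma 6, the rank of $h$ is

$$2d+(2^d-d-1)-d=2^d-1.$$

On the other hand, dualizing the demand constraint gives a concave piecewise linear function of one multiplier, with breakpoints among $\gamma_1,\dots,\gamma_d$. Hence

$$h(\gamma,\beta)=\max_{1\le p\le d}\Big\{\gamma_p\beta_0-\sum_{i=1}^d\max\{\gamma_p-\gamma_i,0\}\,\beta_i\Big\},$$

which has the form (1) with $P=d$, $K=d+1$, and $G(\beta)=\beta$.
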